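\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\Pf}{\mathrm{Pf}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\allowdisplaybreaks

\title{Optimal Sample Complexity of Identifying the Nonredundancy of
Nontransitive Games, with and without Adaptive Duels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
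In a dueling bandit, a learner studies an unknown win-lose relation on $n$ items through noisy
comparisons. The relation is called non-redundant if rational players need every item, as in
rock-paper-scissors. Lu and Kijima showed that non-redundancy can be identified in
$\Order(U^2\max\{\alpha,\pi_{\min}\}^{-2}\log\frac{n}{\delta})$ rounds, each of which compares all
pairs. Here $U$ bounds a condition number of the pay-off matrix, $\delta$ is the error probability,
and the margin $\alpha$ and the least equilibrium probability $\pi_{\min}$ are at most $1/n$.
This work shows that the margin is unnecessary: $\Order(nU^2\log\frac{n}{\delta})$ rounds decide the
problem exactly. If the learner chooses the pairs adaptively, then
$\Order(n^2U^2\log\frac{n}{\delta})$ single duels suffice, which saves another factor of $n$.
We prove matching lower bounds for both settings and every odd $n\ge5$. We also determine the optimal
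number of rounds for every margin, namely $\Theta((1+n(1-n\alpha)^2)U^2\log\frac{n}{\delta})$.
\end{abstract}

\section{Introduction}\label{sec:intro}
\paragraph{Dueling bandits}
In the dueling bandit model of Yue and Joachims~\cite{YJ09}, the learner picks two arms and observes
the random result of their comparison. The usual goal is to find a best arm, such as one that beats
all the others. This work asks a question about the relation as a whole.

\paragraph{Nontransitive win-lose relation}
Rock-paper-scissors has no best item, and a player who never uses one of the three items can be
exploited. A larger cyclic relation may or may not have the second property. Deciding whether it does
is the problem of this paper.

\paragraph{Game theory}
A win-lose relation on $[n]=\{1,\dots,n\}$ is described by a skew-symmetric \emph{pay-off matrix}
$A=(a_{ij})$, where $a_{ij}$ is the expected gain of move $i$ against move $j$. It defines a symmetric
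zero-sum game of value zero. A probability vector $\bm x$ is a \emph{Nash equilibrium} if
$\bm x^\top A\ge\zero^\top$. Inequalities between vectors are entrywise.

\paragraph{Completely mixed Nash}
The game $A$ is \emph{non-redundant} if every Nash equilibrium is strictly positive, and
\emph{redundant} otherwise. Kaplansky characterized these games.
Let $A_{-i}$ be $A$ without its $i$-th row and column, and let $\Pf$ denote the Pfaffian.

\begin{theorem}[\cite{Kap45,Kap95}]\label{thm:kap}
A real skew-symmetric matrix of even order is redundant. For a real skew-symmetric $A$ of odd order
$n\ge3$, the following are equivalent:
(i) $A$ is non-redundant;
(ii) the kernel of $A$ is spanned by one strictly positive vector;
(iii) the numbers $(-1)^{i-1}\Pf(A_{-i})$, $i\in[n]$, are all positive or all negative.
\end{theorem}

\paragraph{Problem and contribution}
Lu and Kijima~\cite{LK25} introduced the problem of identifying non-redundancy from duels. In each
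\emph{round}, their learner observes one duel of each of the $\binom n2$ pairs. With probability at
least $1-\delta$, it must correctly report either that $A$ is non-redundant or that no equilibrium
gives every move probability at least $\alpha$. The learner knows a bound $U$ on a condition number
$\varphi(A)$; Section~\ref{sec:prelim} gives the definitions. Their main theorem
\cite[Thm.~10]{LK25} is an upper bound of
\begin{align}\label{eq:old}
 \Order\!\left(\frac{U^2}{\max\{\alpha^2,\pi_{\min}^2\}}\log\frac n\delta\right)
\end{align}
rounds, where $\pi_{\min}$ is the least equilibrium probability of a non-redundant $A$. They also prove
a lower bound of order $n^{-4}\varphi(A)^2\log\frac1\delta$ on a family of examples with
$5\le n\le19$. They leave open the gap between the bounds and the effect of adaptive sampling.
To our knowledge, \eqref{eq:old} is still the best known bound. We determine the optimal complexity
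with and without adaptive sampling. Let
\[
 h(\alpha)=1+(n-1)(1-n\alpha)^2\in[1,n].
\]

\begin{theorem}\label{thm:main}
Let $n\ge5$ be odd, $U\ge4200$, $0<\alpha\le\frac1n$ and $0<\delta\le\frac18$. Consider the least
worst-case expected cost of an $(\alpha,\delta)$-PAC algorithm for the matrices with $\varphi(A)\le U$.
\begin{enumerate}
\item[(a)] Measured in rounds, it is $\Theta\big(h(\alpha)\,U^2\log\frac n\delta\big)$.
\item[(b)] Measured in adaptively chosen single duels, it is $\Theta\big(n^2U^2\log\frac n\delta\big)$,
provided $\alpha\le\frac1{4n}$.
\end{enumerate}
The implied constants are absolute. Both upper bounds hold for every odd $n\ge3$, $U\ge1$,
$\delta\in(0,1)$ and $\alpha\in[0,\frac1n]$, where $\alpha=0$ means exact identification.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & all pairs in each round & adaptively chosen pairs\\
\midrule
upper bound of \cite{LK25} & $\max\{\alpha,\pi_{\min}\}^{-2}\ \ (\ge n^2)$ & left open\\
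upper bound, this work & $n$ & $1$\\
lower bound, this work & $n$ & $1$\\
\bottomrule
\end{tabular}
\caption{Order of the total number of duels for $\alpha\le\frac1{4n}$, in units of
$\binom n2U^2\log\frac n\delta$.}\label{tab:1}
\end{table}

Since $\alpha,\pi_{\min}\le1/n$, part (a) improves \eqref{eq:old} by a factor of order at least $n$, and
part (b) reduces the number of duels by a factor of order at least $n^2$ (Table~\ref{tab:1}). Even for
fixed $n$, the gain is unbounded as $\alpha,\pi_{\min}\to0$. This is consistent with the other lower
bound of \cite{LK25}, $\Omega(\alpha^{-2}\log\frac1\delta)$, because $\varphi$ grows like $1/\alpha$ on
the matrices used there. We also give an algorithm that needs neither $\alpha$ nor $U$
(Theorem~\ref{thm:free}).

The upper bounds have three ingredients. First, $\varphi(A)$ can be read from a skew-symmetric
generalized inverse of $A$. Skew-symmetry shows that $\varphi(A)$ controls the \emph{relative} error of
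each equilibrium probability, and this removes $\alpha$. Second, the sign of a Pfaffian can be
certified from noisy entries at a cost given by the Frobenius norm of the inverse matrix. Third, this
cost drops when moves of large equilibrium probability are sampled more often, and suitable sampling
weights can be learned within the same budget.

\paragraph{Other related work}
Dud\'{\i}k et al.~\cite{Dudik15} proposed the Nash equilibrium as a solution concept for dueling
bandits. Maiti et al.~\cite{MJR23} studied approximate equilibria of noisy $n\times2$ games.
Identification of a pure equilibrium or a Condorcet winner is treated in \cite{MBJR24,STV26}.
Maiti et al.~\cite{MJR23b} and Jiang and Zhang~\cite{JZ26} identify the support of an equilibrium of a
general matrix game. They sample all entries equally often, and their guarantees involve other gap and
conditioning parameters.

Several of our tools have earlier sources. Proposition~\ref{prop:plugin} uses a Perron--Frobenius
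argument; Raghavan~\cite{Rag78} related matrices of that sign pattern to completely mixed games.
The second moment computation in Lemma~\ref{lem:pert} is a Pfaffian analogue of the one for
determinants in \cite{BZ20,BCG22}. It uses a classical Pfaffian expansion (cf.~\cite{Ste90}) and the
orthogonality of matchings, as in Godsil and Gutman~\cite{GG81}. The lower bounds use the change of
measure of Kaufmann et al.~\cite{KCG16} and the second moment method for mixtures (see~\cite{IS03}).

\section{Preliminary}\label{sec:prelim}
\subsection{Terminology}
Throughout, $n\ge3$ is odd. Let $\mathcal S_n^+$ be the set of probability vectors in $\mathbb R^n$,
let $\one$ be the all-one vector, and let $\bm e_j$ be the $j$-th unit vector. For a matrix $B$, let
$\|B\|_F$ be its Frobenius norm and $\|B\|_{\max}$ its largest absolute entry. Put
$\rho(B)=\|B^{-1}\|_F$, with $\rho(B)=\infty$ if $B$ is singular.

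As in \cite{LK25}, $A$ is \emph{$\alpha$-redundant} if it has no Nash equilibrium $\bm x\ge\alpha\one$,
where $0<\alpha\le\frac1n$. We let $0$-redundant mean redundant.
A convex function on a simplex is maximized at a vertex, so
\begin{align}\label{eq:h}
 n\|\bm x\|_2^2\le h(\alpha)\qquad\text{for all }\bm x\in\mathcal S_n^+\text{ with }\bm x\ge\alpha\one,
\end{align}
with equality when $n-1$ entries of $\bm x$ equal $\alpha$.

\subsection{Assumptions}
\paragraph{On the pay-off matrix}
We work with the same matrices as \cite{LK25}.
\begin{condition}\label{cond:A}
$A\in[-1,1]^{n\times n}$ is skew-symmetric, and its kernel is spanned by a vector $\bpi$ with
$\one^\top\bpi=1$.
\end{condition}
The vector $\bpi$ may have negative entries; write $\pi_{\min}=\min_i\pi_i$. By Theorem~\ref{thm:kap},
$A$ is non-redundant if and only if $\pi_{\min}>0$. A strictly positive equilibrium lies in the kernel,
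so for $\alpha>0$ the matrix $A$ is $\alpha$-redundant if and only if $\pi_{\min}<\alpha$.

Let $A_j$ be $A$ with its $j$-th column replaced by $\one$. The parameter of \cite{LK25} is
\[
 \varphi(A)=\max_{j\in[n]}\big\|\one^\top A_j^{-1}-\bpi^\top\big\|_{\max},
\]
which we take to be $\infty$ if some $A_j$ is singular. Let $\mathcal M(n,U)$ be the set of matrices
that satisfy Condition~\ref{cond:A} and $\varphi(A)\le U$. An algorithm is
\emph{$(\alpha,\delta)$-PAC} if, on every $A\in\mathcal M(n,U)$, it stops almost surely, answers
``non-redundant'' or ``$\alpha$-redundant'', and its answer is true with probability at least
$1-\delta$. A $(0,\delta)$-PAC algorithm also solves the problem for every $\alpha>0$.

\paragraph{On the results of duels}
\begin{condition}\label{cond:X}
The results of all duels are independent. Those of a pair $i<j$ are copies of a random variable
$X_{ij}$ with $\Ex\exp(\lambda(X_{ij}-a_{ij}))\le\exp(\lambda^2/2)$ for all real $\lambda$.
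\end{condition}
This is the usual $1$-sub-Gaussian assumption, and it is in force throughout. It implies that $X_{ij}$
has mean $a_{ij}$ and variance at most $1$, which is all that Theorems~\ref{thm:rounds}
and~\ref{thm:duels} use. An \emph{empirical matrix} $\hat A$ is the skew-symmetric matrix whose entries
above the diagonal are averages of observed results.

\section{Identification Whether $A$ Is Non-redundant}\label{sec:upper}
This section proves the upper bounds of Theorem~\ref{thm:main}.

\subsection{Understanding the parameter $\varphi(A)$ --- as a preliminary step}

\begin{lemma}\label{lem:G}
Under Condition~\ref{cond:A}, there is a unique matrix $G=(g_{ij})$ with
\begin{align}\label{eq:G}
 AG=I-\one\bpi^\top\qquad\text{and}\qquad\one^\top G=\zero^\top .
\end{align}
It is skew-symmetric and satisfies $GA=I-\bpi\one^\top$. The value $\varphi(A)$ is finite if and only if
no entry of $\bpi$ is zero. In that case $\varphi(A)=\max_{i,j}|g_{ij}/\pi_j|$, and
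\begin{align}\label{eq:min}
 |g_{ij}|\le\varphi(A)\min\{|\pi_i|,|\pi_j|\}\qquad\text{for all }i,j.
\end{align}
\end{lemma}
\begin{proof}
The matrix $A$ maps $\one^\perp$ bijectively onto $\bpi^\perp$, and the columns of $I-\one\bpi^\top$ lie
in $\bpi^\perp$. Hence $G$ exists and is unique. By \eqref{eq:G}, $G^\top=G^\top AG$, so $G$ is
skew-symmetric. Transposing \eqref{eq:G} gives the formula for $GA$.

If $\pi_j=0$, the columns of $A$ other than the $j$-th are linearly dependent, so $A_j$ is singular.
Otherwise they span $\bpi^\perp$, which does not contain $\one$, so $A_j$ is non-singular. In the latter
case $\bm y=G\bm e_j/\pi_j$ satisfies $\bm y^\top A=\one^\top-\bm e_j^\top/\pi_j$ and
$\bm y^\top\one=0$. Thus $(\bpi+\bm y)^\top A_j=\one^\top$, that is,
$\one^\top A_j^{-1}-\bpi^\top=\bm y^\top$. This gives the formula for $\varphi(A)$, and \eqref{eq:min}
follows from $|g_{ij}|=|g_{ji}|$.
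\end{proof}

For a non-redundant $A$ we get $n-1=\tr(AG)\le\varphi(A)\sum_{i\ne j}\pi_j=(n-1)\varphi(A)$.
So $\varphi(A)\ge1$, and the problem is trivial if $U<1$. We assume $U\ge1$ from now on.

Lemma~\ref{lem:G} already removes the margin. It is enough to apply Theorem~\ref{thm:kap} to the
empirical matrix.

\begin{proposition}\label{prop:plugin}
Let $A\in\mathcal M(n,U)$, and let $\hat A$ be the empirical matrix of $T\ge2nU^2\log\frac{n^2}\delta$
rounds. With probability at least $1-\delta$, $\hat A$ is non-redundant if and only if $A$ is.
\end{proposition}
\begin{proof}
Let $Y=G\,\diag(\bpi)^{-1}$. By Lemma~\ref{lem:G},
\begin{align}\label{eq:Y}
 \|Y\|_{\max}=\varphi(A),\qquad AY=\diag(\bpi)^{-1}-\one\one^\top,\qquad Y\bpi=\zero .
\end{align}
The entries in one row of $\hat A-A$ are independent. So each entry of $(\hat A-A)Y$ is at least $1$ with
probability at most $\exp(-T/(2nU^2))\le\delta/n^2$. Suppose that all these entries are less than $1$,
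and put $W=\hat AY$.

If $A$ is redundant, then $\pi_j<0$ for some $j$. By \eqref{eq:Y}, $\hat AY\bm e_j<\zero$. Hence no
positive $\bm x$ satisfies $\bm x^\top\hat A=\zero^\top$, and $\hat A$ is redundant.

Let $A$ be non-redundant. By \eqref{eq:Y}, the off-diagonal entries of $W$ are negative and
$W\bpi=\zero$. Take a nonzero $\bm x$ in the kernel of $\hat A$; one exists because $n$ is odd. Choose its
sign so that $\mathcal I=\{i:x_i>0\}$ is nonempty. If $\mathcal I\ne[n]$, then
\[
 0=\sum_{j\in\mathcal I}(\bm x^\top W)_j\pi_j
 =-\sum_{i\in\mathcal I}\sum_{j\notin\mathcal I}x_iW_{ij}\pi_j
  +\sum_{i\notin\mathcal I}\sum_{j\in\mathcal I}x_iW_{ij}\pi_j>0,
\]
a contradiction. So every nonzero kernel vector is strictly positive or strictly negative. The kernel is
then one-dimensional, and $\hat A$ is non-redundant.
\end{proof}

To go below $nU^2$, we bound the inverses of the matrices $A_{-i}$.

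\begin{lemma}\label{lem:inv}
If $A$ is non-redundant, then $|(A_{-i}^{-1})_{jk}|\le\frac32\varphi(A)(\pi_j+\pi_k)$ for all $i$ and
all $j,k\in[n]\setminus\{i\}$.
\end{lemma}
\begin{proof}
Let $P=I-\bpi\bm e_i^\top/\pi_i$. Then $\bm e_i^\top P=\zero^\top$, $P\bpi=\zero$ and $AP=A$. So the
$i$-th row and column of $PGP^\top$ vanish, and
$APGP^\top=(I-\one\bpi^\top)P^\top=I-\bm e_i\bpi^\top/\pi_i$. Deleting the $i$-th row and column gives
$A_{-i}^{-1}=(PGP^\top)_{-i}$. Its $(j,k)$ entry is
$g_{jk}-\pi_jg_{ik}/\pi_i-\pi_kg_{ji}/\pi_i$. Now apply \eqref{eq:min} to each term.
\end{proof}

\subsection{Algorithm and theorem}
A \emph{weight vector} is a vector $\bm w\in\mathcal S_n^+$ with $\bm w\ge\frac1{2n}\one$.
A \emph{$(\bm w,N)$-batch} consists of $\lceil Nw_jw_k\rceil$ fresh duels of each pair $\{j,k\}$. It has at
most $(N+n^2)/2$ duels. For an integer $t$, a $(\frac1n\one,n^2t)$-batch is exactly $t$ rounds.

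For a skew-symmetric $B$ of even order, define a sign that abstains near singular matrices:
\[
 \sg(B)=\begin{cases}\sign\,\Pf(B)&\text{if }\rho(B)\le1/400,\\0&\text{otherwise.}\end{cases}
\]
Algorithm~\ref{alg:test} checks Theorem~\ref{thm:kap}(iii) by majority votes of these signs.
Let $C_0=5\cdot10^6$; we do not optimize constants.

\begin{algorithm}[t]
\caption{$\textsc{Test}(\bm w,N,\delta)$}\label{alg:test}
$L\gets\lceil4\log\frac n\delta\rceil$, $\Lambda\gets N^{1/4}\diag(\bm w)^{1/2}$\;
\For{$l=1,\dots,L$}{
 let $\hat A$ be the empirical matrix of a $(\bm w,N)$-batch\;
 $b_{il}\gets(-1)^{i-1}\sg\big((\Lambda\hat A\Lambda)_{-i}\big)$ for each $i\in[n]$\;
}
\eIf{there is $\varepsilon\in\{1,-1\}$ such that $|\{l:b_{il}=\varepsilon\}|>L/2$ for every $i$}
 {accept\;}{reject\;}
\end{algorithm}

\begin{theorem}\label{thm:rounds}
Let $0\le\alpha\le\frac1n$ and $t=\lceil C_0h(\alpha)U^2\rceil$. Run
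$\textsc{Test}(\frac1n\one,n^2t,\delta)$, and answer ``non-redundant'' if it accepts and
``$\alpha$-redundant'' otherwise. This algorithm is $(\alpha,\delta)$-PAC and takes
$\Order(h(\alpha)U^2\log\frac n\delta)$ rounds.
\end{theorem}

The proof rests on three lemmas. A \emph{noise matrix} is a random skew-symmetric matrix whose entries
above the diagonal are independent, with mean zero and variance at most $1$. The operator norm of such a
matrix can grow with its order, but the next two lemmas do not depend on the order. Their proofs are in
Section~\ref{apx:upper}.

\begin{lemma}\label{lem:pert}
Let $R$ be a fixed skew-symmetric matrix with $\|R\|_F\le1/100$, and let $E$ be a noise matrix of the
same order. There is a polynomial $F_R$ on the skew-symmetric matrices with $F_R(0)=1$ and
$F_R(E)^2=\det(I+RE)$ identically, for which the following hold.
\begin{enumerate}
\item[(a)] The event $\mathcal F=\{F_R(E)>1/2\}$ fails with probability at most $0.0004$.
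\item[(b)] On $\mathcal F$ let $K=E(I+RE)^{-1}$, so that $(I+RE)^{-1}=I-RK$. For all fixed matrices
$P_1,P_2$ of compatible sizes,
\[
 \Prob\big[\mathcal F\text{ and }\|P_1KP_2\|_F>25\|P_1\|_F\|P_2\|_F\big]\le0.03 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sign}
Let $B$ be any fixed skew-symmetric matrix of even order, and let $E$ be a noise matrix. Then
$\sg(B+E)\in\{0,\sign\,\Pf(B)\}$ with probability at least $0.9$. If $\rho(B)\le1/500$, then
$\sg(B+E)=\sign\,\Pf(B)$ with probability at least $0.9$.
\end{lemma}

For a non-redundant $A$, we measure how well a weight vector fits $\bpi$ by
\[
 \chi(\bm w)=\sum_{j=1}^n\frac{\pi_j^2}{w_j}.
\]

\begin{lemma}\label{lem:test}
Let $A\in[-1,1]^{n\times n}$ be skew-symmetric, and let $\bm w$ be a weight vector.
\begin{enumerate}
\item[(a)] If $A$ is redundant, then $\textsc{Test}(\bm w,N,\delta)$ rejects with probability at least
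$1-\delta$, for every $N>0$.
\item[(b)] If $A$ is non-redundant and $N\ge C_0n^2\varphi(A)^2\chi(\bm w)$, then it accepts with
probability at least $1-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $(j,k)$ entry of $\Lambda(\hat A-A)\Lambda$ has variance at most
$Nw_jw_k/\lceil Nw_jw_k\rceil\le1$, so this is a noise matrix. Put $B_i=(\Lambda A\Lambda)_{-i}$ and
$s_i=(-1)^{i-1}\sign\,\Pf(A_{-i})$. The Pfaffians of $B_i$ and $A_{-i}$ have the same sign.

By Lemma~\ref{lem:sign} and Hoeffding's inequality, the following holds with probability at least
$1-n\exp(-0.32L)\ge1-\delta$: for every $i$, more than half of the $b_{il}$ lie in $\{0,s_i\}$. On this
event, acceptance implies $s_1=\dots=s_n=\varepsilon$. Theorem~\ref{thm:kap} gives (a).

For (b), Lemma~\ref{lem:inv} and $\sum_k1/w_k\le2n^2$ give
\[
 \rho(B_i)^2=\sum_{j,k\ne i}\frac{(A_{-i}^{-1})_{jk}^2}{Nw_jw_k}
 \le\frac{9\varphi(A)^2}{2N}\sum_{j,k}\frac{\pi_j^2+\pi_k^2}{w_jw_k}
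 \le\frac{18n^2\varphi(A)^2\chi(\bm w)}{N}\le\frac1{500^2}.
\]
Use the second part of Lemma~\ref{lem:sign} in the same way. With probability at least $1-\delta$, more
than half of the $b_{il}$ equal $s_i$, for every $i$. The $s_i$ are equal and nonzero, so the test
accepts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Acceptance is an error only if $A$ is redundant, and Lemma~\ref{lem:test}(a) covers this case. Rejection
is an error only if $A$ is non-redundant and $\bpi\ge\alpha\one$. Then
$\chi(\frac1n\one)=n\|\bpi\|_2^2\le h(\alpha)$ by \eqref{eq:h}, and Lemma~\ref{lem:test}(b) applies.
The number of rounds is $tL$.
\end{proof}

\subsection{Adaptive sampling of duels}
Uniform weights can have $\chi(\bm w)$ of order $n$, whereas $\bm w=\frac12\bpi+\frac1{2n}\one$ has
$\chi(\bm w)\le2$. Algorithm~\ref{alg:adaptive} finds weights with bounded $\chi$ without knowing $\bpi$.
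It alternates between estimating $\bpi$ with the current weights and moving the weights toward the
estimate.

\begin{algorithm}[t]
\caption{Identify if $A$ is non-redundant by adaptive duels}\label{alg:adaptive}
$\bm w^{(0)}\gets\frac1n\one$, $N\gets4\cdot10^4n^2U^2$, $L'\gets\lceil100\log\frac{2n}\delta\rceil$\;
\For{$l=1,\dots,L'$}{
 let $\hat A$ be the empirical matrix of a $(\bm w^{(l-1)},N)$-batch\;
 \eIf{the system $\hat A\hat{\bpi}=\zero$, $\one^\top\hat{\bpi}=1$ has a unique solution}
  {$\bm x\gets$ the Euclidean projection of $\hat{\bpi}$ onto $\mathcal S_n^+$\;}
  {$\bm x\gets\frac1n\one$\;}
 $\bm w^{(l)}\gets\frac12\bm w^{(l-1)}+\frac14\bm x+\frac1{4n}\one$\;
}
$\bar{\bm w}\gets\frac1{L'}\sum_{l=1}^{L'}\bm w^{(l)}$\;
answer ``non-redundant'' if $\textsc{Test}(\bar{\bm w},32C_0n^2U^2,\delta/2)$ accepts, and
``redundant'' otherwise\;
\end{algorithm}

\begin{theorem}\label{thm:duels}
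Algorithm~\ref{alg:adaptive} is $(0,\delta)$-PAC and takes $\Order(n^2U^2\log\frac n\delta)$ duels.
\end{theorem}

By induction, all $\bm w^{(l)}$ are weight vectors, and so is $\bar{\bm w}$. The next lemma describes one
iteration.

\begin{lemma}\label{lem:step}
Let $A\in\mathcal M(n,U)$ be non-redundant, and write $\chi_l=\chi(\bm w^{(l)})$. Then
$\chi_l\le2\chi_{l-1}$ always holds. Given the first $l-1$ iterations,
$\chi_l\le\max\{16,\chi_{l-1}/2\}$ holds with probability at least $24/25$.
\end{lemma}
\begin{proof}
The first claim follows from $\bm w^{(l)}\ge\frac12\bm w^{(l-1)}$. For the second, fix
$\bm w=\bm w^{(l-1)}$ and let
\[
 \Lambda=N^{1/4}\diag(\bm w)^{1/2},\qquad E=\Lambda(\hat A-A)\Lambda,\qquad R=\Lambda^{-1}G\Lambda^{-1}.
\]
As before, $E$ is a noise matrix. By \eqref{eq:min}, $g_{jk}^2\le U^2\pi_j\pi_k$. Also
$\sum_j\pi_j/w_j\le2n$. Therefore
\begin{align}\label{eq:norms}
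 \|R\|_F^2\le\frac{4n^2U^2}{N}=10^{-4},\qquad
 \|G\Lambda^{-1}\|_F^2\le\frac{2nU^2}{\sqrt N},\qquad
 \|\Lambda^{-1}\bpi\|_2^2=\frac{\chi_{l-1}}{\sqrt N}.
\end{align}
Lemma~\ref{lem:G} gives $G\hat A=\Lambda(I+RE)\Lambda^{-1}-\bpi\one^\top$. So, on the event $\mathcal F$
of Lemma~\ref{lem:pert}, every kernel vector $\bm z$ of $\hat A$ satisfies
$\bm z=(\one^\top\bm z)\Lambda(I-RK)\Lambda^{-1}\bpi$. A nonzero kernel vector exists because $n$ is odd.
Hence $\hat{\bpi}$ exists, is unique, and equals
\[
 \hat{\bpi}=\bpi-G\Lambda^{-1}K\Lambda^{-1}\bpi .
\]
Projection onto $\mathcal S_n^+$ does not increase the distance to $\bpi$. By Lemma~\ref{lem:pert} and
\eqref{eq:norms}, with probability at least $24/25$ we have
$\|\bm x-\bpi\|_2^2\le1250\,nU^2\chi_{l-1}/N$. Now use $\pi_j^2\le2x_j^2+2(\pi_j-x_j)^2$ and
$w_j^{(l)}\ge\max\{\frac{x_j}4,\frac1{4n}\}$ to get
\[
 \chi_l\le8+8n\|\bm x-\bpi\|_2^2\le8+\frac{\chi_{l-1}}4\le\max\Big\{16,\frac{\chi_{l-1}}2\Big\}.
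 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duels}]
The algorithm takes $\Order(\log\frac n\delta)$ batches of $\Order(n^2U^2)$ duels each. The final test
uses fresh duels, so Lemma~\ref{lem:test} applies conditionally on $\bar{\bm w}$. Part (a) of that lemma
settles the case of a redundant $A$. For a non-redundant $A$, part (b) reduces the claim to showing
$\chi(\bar{\bm w})\le32$ with probability at least $1-\delta/2$.

Call iteration $l$ \emph{good} if $\chi_l\le\max\{16,\chi_{l-1}/2\}$, and \emph{bad} otherwise. By
Lemma~\ref{lem:step} and the Azuma--Hoeffding inequality, the number $b$ of bad iterations exceeds
$L'/8$ with probability at most $\exp(-2L'(\frac18-\frac1{25})^2)\le\delta/2$. Suppose $b\le L'/8$.

Let $\psi_l=\log_2\max\{1,\chi_l/16\}\ge0$. Since $\chi_0\le n$, we have $\psi_0\le L'/4$. A bad iteration
increases $\psi$ by at most $1$. A good iteration either ends with $\psi_l=0$ or decreases $\psi$ by at
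least $1$. So at most $\psi_0+b$ good iterations end with $\psi_l>0$, and at most $\psi_0+2b\le L'/2$
iterations do so in total.

Thus at least half of the vectors $\bm w^{(1)},\dots,\bm w^{(L')}$ have $\chi\le16$. Their average
$\bm w'$ has $\chi(\bm w')\le16$ by convexity. Since $\bar{\bm w}\ge\bm w'/2$, we obtain
$\chi(\bar{\bm w})\le32$.
\end{proof}

\subsection{Identification without a bound on $\varphi(A)$}
Lemma~\ref{lem:test}(a) makes no assumption on $\varphi(A)$, so the budget can be doubled until an answer
is certified. See Section~\ref{apx:free} for the algorithm and the proof.

\begin{theorem}\label{thm:free}
There is an algorithm, given only $n$ and $\delta$, with the following property. Let $A$ satisfy
Condition~\ref{cond:A} with $\varphi=\varphi(A)<\infty$, and put $\ell=\log\frac{n\log(3+\varphi)}\delta$.
With probability at least $1-\delta$, the algorithm decides correctly whether $A$ is non-redundant, within
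$\Order(n\|\bpi\|_2^2\varphi^2\ell)$ rounds if it is, and within $\Order(n(n+\ell)\varphi^2+\ell)$ rounds
if it is not.
\end{theorem}

\section{Lower Bound of the Sample Complexity}\label{sec:low}
In this section $n\ge5$ is odd, $U\ge4200$, $0<\alpha\le\frac1n$ and $0<\delta\le\frac18$. The results of
duels are normal with variance $1$, and the algorithm may depend on $n,U,\alpha,\delta$. The proofs are in
Section~\ref{apx:low}.

\begin{theorem}\label{thm:lowrounds}
Every $(\alpha,\delta)$-PAC algorithm that samples in rounds takes
$\Omega(h(\alpha)U^2\log\frac n\delta)$ rounds in expectation on some $A\in\mathcal M(n,U)$.
\end{theorem}

\begin{theorem}\label{thm:lowduels}
Every $(\alpha,\delta)$-PAC algorithm that chooses its duels adaptively takes
$\Omega(n^2U^2\log\frac1\delta)$ duels in expectation on some $A\in\mathcal M(n,U)$. If
$\alpha\le\frac1{4n}$, the bound improves to $\Omega(n^2U^2\log\frac n\delta)$.
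\end{theorem}

Together with Theorems~\ref{thm:rounds} and~\ref{thm:duels}, these prove Theorem~\ref{thm:main}.

\section{Concluding Remarks}
We determined the worst-case sample complexity of identifying non-redundancy over $\mathcal M(n,U)$ up to
absolute constants. For $\alpha\le\frac1{4n}$, the margin has no effect on the order of the complexity,
and adaptive sampling saves a factor of order exactly $n$ in the number of duels.

Some questions remain. For $\frac1{4n}<\alpha\le\frac1n$, our adaptive bounds differ by
$\log\frac n\delta$ versus $\log\frac1\delta$. We do not know whether the term $n^2\varphi^2$ in
Theorem~\ref{thm:free} is needed when $U$ is unknown. Finally, Proposition~\ref{prop:plugin} has a small
constant, but the constants of Algorithms~\ref{alg:test} and~\ref{alg:adaptive} would have to be reduced
for practical use.

\appendix
\section{Supplemental Proofs of Section~\ref{sec:upper}}\label{apx:upper}
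\subsection{Proof of Lemma~\ref{lem:pert}}
\begin{proof}
First let $R$ be any skew-symmetric matrix, of order $d$. The skew-symmetric matrix
$\left(\begin{smallmatrix}R&I\\-I&E\end{smallmatrix}\right)$ has determinant $\det(I+RE)$. Expand its
Pfaffian over perfect matchings, and group the terms by the set $S$ of indices $i\in[d]$ that are not
matched to $d+i$. Up to a global sign, the result is
\[
 F_R(E)=\sum_{S\subseteq[d],\ |S|\text{ even}}\varepsilon_S\,\Pf(R_S)\,\Pf(E_S).
\]
Here $R_S,E_S$ are principal submatrices, the signs $\varepsilon_S$ do not depend on $R$ or $E$, and the
term of $S=\emptyset$ is $1$. Thus $F_R(0)=1$ and $F_R(E)^2=\det(I+RE)$.

The monomials in $E$ given by distinct matchings are orthogonal in $L^2$, and each has second moment at
most $1$. A set of size $2k$ has $(2k-1)!!$ perfect matchings. Let $\pm\mathrm i\mu_1,\pm\mathrm i\mu_2,\dots$
be the nonzero eigenvalues of $R$, and put $r^2=\|R\|_F^2=2\sum_j\mu_j^2$. The sum
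$\sum_{|S|=2k}\Pf(R_S)^2$ is the coefficient of $z^{2k}$ in $\det(I+zR)=\prod_j(1+z^2\mu_j^2)$, so it is
at most $(r^2/2)^k/k!$. Therefore
\begin{align}\label{eq:second}
 \Ex\big(F_R(E)-1\big)^2\le\sum_{k\ge1}\frac{(2k-1)!!}{2^kk!}\,r^{2k}
 \le\frac12\sum_{k\ge1}r^{2k}\le r^2\qquad\text{if }r^2\le\frac12 .
\end{align}
Now let $r\le1/100$. Chebyshev's inequality gives (a).

For (b), note that $K=E(I+RE)^{-1}=(I+ER)^{-1}E$ is skew-symmetric. Fix unit vectors $\bm a,\bm b$, and let
$D=\bm a\bm b^\top-\bm b\bm a^\top$. Since $\bm a^\top K\bm a=\bm b^\top K\bm b=0$, Sylvester's determinant
identity gives $\det(I+zDK)=(1+z\,\bm b^\top K\bm a)^2$. Moreover $I+(R+zD)E=(I+zDK)(I+RE)$. Hence, on
$\mathcal F$,
\[
 F_{R+zD}(E)=F_R(E)\,(1+z\,\bm b^\top K\bm a),
\]
because both sides are polynomials in $z$ with the same square and the same nonzero value at $z=0$. In
particular,
\[
 F_R(E)\,\bm b^\top K\bm a=2\big(F_{R+D/4}(E)-F_{R-D/4}(E)\big)\qquad\text{on }\mathcal F .
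\]
We have $\|D\|_F\le\sqrt2$, so $\|R\pm D/4\|_F\le1/2$. By \eqref{eq:second}, the right side has $L^2$ norm at
most $2$. Since $F_R(E)>1/2$ on $\mathcal F$, it follows that
$\Ex[(\bm b^\top K\bm a)^2;\mathcal F]\le16$. Summing over the rows of $P_1$ and the columns of $P_2$ gives
$\Ex[\|P_1KP_2\|_F^2;\mathcal F]\le16\|P_1\|_F^2\|P_2\|_F^2$. Markov's inequality gives (b), as
$16/625<0.03$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}
\begin{proof}
Write $\hat B=B+E$ and $r=1/100$.

\emph{Case 1: $\rho(B)\le r$.} Apply Lemma~\ref{lem:pert} to $R=B^{-1}$. The polynomials $\Pf(B+E)$ and
$\Pf(B)F_R(E)$ have the same square and the same nonzero value at $E=0$, so they are equal. With
probability at least $0.9$, the event $\mathcal F$ holds and $\|RKR\|_F\le25\rho(B)^2\le\rho(B)/4$. Then
$\Pf(\hat B)$ has the sign of $\Pf(B)$. Also $\hat B^{-1}=R-RKR$, so $\rho(\hat B)\le\frac54\rho(B)$, which
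is at most $1/400$ if $\rho(B)\le1/500$. This proves both claims in this case.

\emph{Case 2: $\rho(B)>r$.} We show that $\sg(\hat B)=0$ with probability at least $0.9$. In a suitable
orthonormal basis, $B$ is block diagonal with blocks
$\lambda_j\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, where $\lambda_j\ge0$. Let $J$ be the
orthogonal skew-symmetric matrix obtained by replacing every $\lambda_j$ by $1$. As $\eta$ runs through
$(0,\infty)$, the value $\rho(B+\eta J)$ decreases continuously from $\rho(B)$ to $0$. Choose $\eta>0$ such
that $R=(B+\eta J)^{-1}$ has $\|R\|_F=r$. The operator norm of $R$ is at most $1/\eta$, so
$\|RR^\top\|_F\le r/\eta$.

Apply Lemma~\ref{lem:pert} with $(P_1,P_2)=(R,R)$ and with $(P_1,P_2)=(R,RR^\top)$. With probability at
least $0.9$, the matrix $\hat R=(\hat B+\eta J)^{-1}=R-RKR$ exists and
\[
 \|\hat R-R\|_F\le\frac r4,\qquad\|\hat RR^\top\|_F\le\frac54\|RR^\top\|_F\le\frac{5r}{4\eta}.
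\]
If $\hat B$ is singular, then $\sg(\hat B)=0$. Otherwise $\hat R=\hat B^{-1}(I-\eta J\hat R)$, and the
Cauchy--Schwarz inequality gives
\[
 \frac34r^2\le\tr(\hat RR^\top)=\tr\big(\hat B^{-1}(R^\top-\eta J\hat RR^\top)\big)
 \le\rho(\hat B)\Big(r+\frac54r\Big).
\]
Thus $\rho(\hat B)\ge r/3>1/400$, and again $\sg(\hat B)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{apx:free}
\begin{proof}
In stage $k=1,2,\dots$, let $\delta_k=\delta/(4k^2)$ and run
$\textsc{Test}(\frac1n\one,n^22^k,\delta_k)$. This takes $t_k=2^kL_k$ rounds, where
$L_k=\lceil4\log(n/\delta_k)\rceil$. If the test accepts, answer ``non-redundant''. Otherwise let $\hat A$ be
the empirical matrix of these $t_k$ rounds, and answer ``redundant'' if
\[
 \min_{\bm x\in\mathcal S_n^+}\|\hat A\bm x\|_1>\epsilon_k,\qquad\text{where }
 \epsilon_k^2=\frac{2n\big(n+\log(n/\delta_k)\big)}{t_k}.
\]
If neither happens, go to the next stage.

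Take a union bound over the $n$ columns and the $2^n$ sign vectors. Except with probability
$n2^n\exp(-t_k\epsilon_k^2/(2n))\le\delta_k$, every column of $\hat A-A$ has $\ell_1$ norm at most
$\epsilon_k$. Then $\|(\hat A-A)\bm x\|_1\le\epsilon_k$ on $\mathcal S_n^+$. Since $\sum_k2\delta_k<\delta$,
we may assume that this bound and the applicable conclusion of Lemma~\ref{lem:test} hold in every stage.

If $A$ is non-redundant, then $\|\hat A\bpi\|_1\le\epsilon_k$, so the answer ``redundant'' is never given.
The test accepts as soon as $2^k\ge C_0n\|\bpi\|_2^2\varphi^2$, if not earlier.

If $A$ is redundant, the test never accepts. Take $j$ with $\pi_j<0$ and let $\bm y=Y\bm e_j$. By
\eqref{eq:Y}, $A\bm y\le-\one$. So $1\le-\bm x^\top A\bm y\le\varphi\|A\bm x\|_1$ for all
$\bm x\in\mathcal S_n^+$. The algorithm therefore stops once $2\epsilon_k<1/\varphi$, that is, once
$t_k>8n\varphi^2(n+\log(n/\delta_k))$.

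In both cases the last stage has $k=\Order(\log(2+n\varphi))$, so $L_k=\Order(\ell)$ in all stages. Since
$2t_{k-1}\le t_k=\Order(t_{k-1})$, the stated bounds on the total number of rounds follow.
\end{proof}

\section{Proofs of Section~\ref{sec:low}}\label{apx:low}
\subsection{Preliminary}
We use two standard facts. First, if one distribution has density $Z$ with respect to another, then their
total variation distance is at most $\frac12(\Ex Z^2-1)^{1/2}$, where the expectation is under the latter.
The second is the following.

\begin{theorem}[Lem.~1 and (3) in \cite{KCG16}]\label{thm:kcg}
Consider two bandit models in which the Kullback--Leibler divergence of every possible observation is at
most $\gamma$. Let an algorithm stop after $\tau$ observations, almost surely in both models. Suppose that
some answer has probability at least $1-\delta$ in the first model and at most $\delta<\frac12$ in the
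second. Then $\gamma\,\Ex\tau\ge\log\frac1{2.4\delta}$ in the first model.
\end{theorem}
For $\delta\le\frac18$, the right side is at least $\frac12\log\frac1\delta$.

Next we construct the hard matrices. Write $n=2m+1$. Let $H$ be the symmetric $m\times m$ matrix with
entries $\cos\theta_{jk}+\sin\theta_{jk}$, where $\theta_{jk}=2\pi jk/(m+1)$ for $j,k\in[m]$. Adding a row and
a column of ones, with index $0$, gives the discrete Hartley matrix, whose square is $(m+1)I$. Hence
\begin{align}\label{eq:H}
 \|H\|_{\max}\le\sqrt2,\qquad H\one=-\one,\qquad H^2=(m+1)I-\one\one^\top .
\end{align}
For a parameter $\beta\in[\frac1{2n},\frac1n]$, put
\[
 p=1-2m\beta\ge\beta,\qquad\lambda=1+pm,\qquad c=\frac{\lambda\beta}p\le\frac32,\qquad
 \kappa=\frac{300}U\le\frac1{14},\qquad S=p\one\one^\top-H .
\]
Then $S\one=\lambda\one$. With blocks of sizes $m,m,1$, define
\[
 Q=\kappa\begin{pmatrix}0&S&-c\one\\-S&0&c\one\\c\one^\top&-c\one^\top&0\end{pmatrix},\qquad
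 \bpi=\begin{pmatrix}\beta\one\\\beta\one\\p\end{pmatrix}.
\]
The matrix $Q$ is skew-symmetric, and $Q\bpi=\zero$. The next lemma moves its kernel vector by a rank-two
perturbation while keeping $\varphi$ bounded.

\begin{lemma}\label{lem:Q}
Let $\bm u\in\mathbb R^m$ satisfy $\one^\top\bm u=0$, $\|\bm u\|_1\le4p$, and $|\beta-u_j|\ge\beta/2$ for all
$j$. Let $\bm q=q_0\one+q_1\bm e_n$ with $q_0,q_1\ge0$ and $\bm q^\top\bpi=1$. Put
$\bm v=(\bm u;\zero;0)$ and $\bm d=(\zero;\kappa H\bm u;0)$. Then
\[
 Q(\bm u,\bm q)=Q+\bm d\bm q^\top-\bm q\bm d^\top
\]
belongs to $\mathcal M(n,U)$, and its normalized kernel vector is $\bpi-\bm v$.
\end{lemma}
\begin{proof}
On $\one^\perp$ we have $S=-H$. So \eqref{eq:H} gives
\[
 S^{-1}=-\frac H{m+1}+\Big(\frac1\lambda-\frac1{m+1}\Big)\frac{\one\one^\top}m,\qquad
 \|S^{-1}\|_{\max}\le\frac{1+\sqrt2}m .
\]
Thus $Q_{-n}$ has the inverse
$\kappa^{-1}\left(\begin{smallmatrix}0&-S^{-1}\\S^{-1}&0\end{smallmatrix}\right)$, and $Q$ has rank $n-1$.
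Let $G_0$ be this inverse with a zero last row and column added, and let $\bm g=G_0\one$. Then
$\|\bm g\|_\infty=1/(\kappa\lambda)\le1/(\kappa pm)$. Since $\bpi^\top Q=\zero^\top$, we have
$QG_0=I-\bm e_n\bpi^\top/p$. It follows that
\[
 G=(I-\bpi\one^\top)G_0(I-\one\bpi^\top)=G_0+\bpi\bm g^\top-\bm g\bpi^\top
\]
satisfies \eqref{eq:G} for $Q$. As $\|\bpi\|_\infty=p$, we get $\|G\|_{\max}\le5/(\kappa m)$.

Let $V=I+\bm v\bm q^\top$. We have $Q\bm v=\bm d$ and $\bm q^\top\bm v=\one^\top\bm v=0$. Therefore
$Q(\bm u,\bm q)=V^\top QV$, $V^{-1}=I-\bm v\bm q^\top$ and $\one^\top V=\one^\top$. So the kernel of
$Q(\bm u,\bm q)$ is spanned by $V^{-1}\bpi=\bpi-\bm v$, and the solution of \eqref{eq:G} for
$Q(\bm u,\bm q)$ is
\[
 G'=V^{-1}G(V^{-1})^\top=G+\bm v(G\bm q)^\top-(G\bm q)\bm v^\top .
\]
Here $G\bm q=q_1G\bm e_n$, $q_1\le\|\bm q\|_\infty\le1/p$ and $\|\bm v\|_\infty\le\|\bm u\|_1/2\le2p$. Hence
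$\|G'\|_{\max}\le5\|G\|_{\max}\le25/(\kappa m)$. Every entry of $\bpi-\bm v$ has absolute value at least
$\beta/2\ge1/(12m)$.

Finally, $\|\bm d\|_\infty\le4\sqrt2\kappa p$, so
$\|Q(\bm u,\bm q)\|_{\max}\le(1+\sqrt2)\kappa+8\sqrt2\kappa\le14\kappa\le1$. Condition~\ref{cond:A} holds,
and Lemma~\ref{lem:G} gives $\varphi(Q(\bm u,\bm q))\le300/\kappa=U$.
\end{proof}

Let $M=\lfloor m/2\rfloor\ge1$. Put $\bm u_0=\zero$, and $\bm u_l=2\beta(\bm e_{2l-1}-\bm e_{2l})$ for
$l\in[M]$. These vectors are mutually orthogonal and satisfy the hypotheses of Lemma~\ref{lem:Q}. If
$\beta\ge\alpha$, the only correct answer for $Q=Q(\bm u_0,\bm q)$ is ``non-redundant''. For $l\ge1$, the
normalized kernel vector of $Q(\bm u_l,\bm q)$ has an entry $-\beta$, so that answer is wrong.

\subsection{Proof of Theorem~\ref{thm:lowrounds}}
\begin{proof}
Take $\beta=\max\{\alpha,\frac1{2n}\}$ and $\bm q=\bpi/\|\bpi\|_2^2$. Then
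$n\|\bpi\|_2^2=h(\beta)\ge h(\alpha)/4$. One round is a normal vector in $\mathbb R^{\binom n2}$ with
identity covariance. Replacing $Q$ by $Q(\bm u_l,\bm q)$ shifts its mean by the upper triangle
$\bm\Delta_l$ of $\bm d_l\bm q^\top-\bm q\bm d_l^\top$, where $\bm d_l=(\zero;\kappa H\bm u_l;0)$. Since
$\bm d_l^\top\bm q=0$, \eqref{eq:H} gives
\[
 \bm\Delta_l^\top\bm\Delta_{l'}=\|\bm q\|_2^2\,\bm d_l^\top\bm d_{l'}
 =\frac{\kappa^2(m+1)}{\|\bpi\|_2^2}\,\bm u_l^\top\bm u_{l'} .
\]
So $\bm\Delta_1,\dots,\bm\Delta_M$ are orthogonal, with common squared norm
\[
 D=\frac{8\kappa^2\beta^2(m+1)n}{h(\beta)}\le\frac{32\kappa^2}{h(\alpha)} .
\]
Let $\bar\tau$ be the expected number of rounds on $Q$, which we may assume finite.
Theorem~\ref{thm:kcg} with $\gamma=D/2$ gives $\bar\tau D\ge\log\frac1\delta$.

Next let $t=\lfloor4\bar\tau\rfloor$. Consider the event that the algorithm answers ``non-redundant''
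within $t$ rounds. Its probability is at least $\frac34-\delta$ under $Q$, and at most $\delta$ under the
uniform mixture of the $M$ alternatives. So the two laws of the first $t$ rounds have total variation
distance at least $\frac12$. By orthogonality, the density $Z$ of the mixture satisfies
$\Ex Z^2-1=(e^{tD}-1)/M$. Hence $4\bar\tau D\ge tD\ge\log(M+1)=\Omega(\log n)$.

The two bounds give $\bar\tau=\Omega(D^{-1}\log\frac n\delta)$, and $D^{-1}=\Omega(h(\alpha)U^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowduels}}
An adaptive algorithm could tell $Q$ from the alternatives by measuring a few entries very precisely. To
obtain the factor $\log n$, we add a random perturbation that limits what any one entry can reveal. The
next lemma analyzes the resulting experiment.

\begin{lemma}\label{lem:adaptive}
Let $\bm\mu_0=\zero$, and let $\bm\mu_1,\dots,\bm\mu_M\in\mathbb R^m$ be mutually orthogonal with
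$\|\bm\mu_l\|_\infty^2\le\nu\le1$. Under $\Prob_l$, a hidden vector
$\bm\zeta\sim\mathcal N(\bm\mu_l,I)$ is drawn once. An algorithm makes $T$ adaptive queries $j\in[m]$, each
of which returns $s\zeta_j$ plus fresh $\mathcal N(0,1)$ noise, where $s>0$. Let $\bar Z$ be the density of the
transcript under $\frac1M\sum_{l=1}^M\Prob_l$ with respect to $\Prob_0$. Then
\[
 \Ex_0\bar Z^2-1\le4m\nu\Big(\frac1M+\nu\Big)\exp(Ts^2\nu).
\]
\end{lemma}
\begin{proof}
Suppose that query $t$ is $j=j_t$, and that $j$ was queried $k$ times before, with results summing to
$\Sigma$. Under $\Prob_l$, the coordinates of $\bm\zeta$ remain independent given the past. The next result
is therefore normal with mean $s(\mu_{lj}+s\Sigma)/(1+ks^2)$ and variance $1+s^2/(1+ks^2)$. Let $Z_{l,t}$ be
the likelihood ratio of $\Prob_l$ to $\Prob_0$ after $t$ queries. Then
\[
 Z_{l,t}=Z_{l,t-1}\exp\big(\sqrt{\omega_t}\,\mu_{lj}\xi_t-\omega_t\mu_{lj}^2/2\big),\qquad
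 \omega_t=\frac1{1+ks^2}-\frac1{1+(k+1)s^2},
\]
where $\xi_t$ is standard normal under $\Prob_0$ given the past. We have $\omega_t\le s^2$. The $\omega_t$
that belong to one coordinate $j$ telescope, so their sum is at most $1$. Also
\begin{align}\label{eq:cross}
 \Ex_0[Z_{l,t}Z_{l',t}\mid\text{past}]=Z_{l,t-1}Z_{l',t-1}\exp(\omega_t\mu_{lj}\mu_{l'j}).
\end{align}
In particular, $\Ex_0Z_{l,T}^2\le\exp(Ts^2\nu)$.

Define the $\Prob_0$-martingales $\bar Z_t=\frac1M\sum_{l=1}^MZ_{l,t}$ and
$W_{j,t}=\frac1M\sum_{l=1}^M\mu_{lj}Z_{l,t}$. Average \eqref{eq:cross} over $l,l'$, and use
$e^x-1\le x+x^2$ for $|x|\le1$ together with $\omega_t^2\le\omega_t$. This gives
\begin{align*}
 \Ex_0\bar Z_T^2-1
 &\le\Ex_0\sum_{t=1}^T\omega_t\big(W_{j_t,t-1}^2+\nu^2\bar Z_{t-1}^2\big)\\
 &\le\sum_{j=1}^m\Ex_0\max_{t\le T}W_{j,t}^2+m\nu^2\,\Ex_0\max_{t\le T}\bar Z_t^2\\
 &\le4\sum_{j=1}^m\Ex_0W_{j,T}^2+4m\nu^2\,\Ex_0\bar Z_T^2,
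\end{align*}
where the last step is Doob's inequality. By orthogonality,
$\sum_jW_{j,T}^2=M^{-2}\sum_l\|\bm\mu_l\|_2^2Z_{l,T}^2$, and $\|\bm\mu_l\|_2^2\le m\nu$. By convexity,
$\Ex_0\bar Z_T^2\le\exp(Ts^2\nu)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowduels}]
For the first claim, take $\beta=\frac1n$ and $\bm q=\one$. The entries of $Q$ and $Q(\bm u_1,\bm q)$ differ
by at most $8\sqrt2\kappa/n$. Theorem~\ref{thm:kcg} with $\gamma=64\kappa^2/n^2$ gives the bound
$\Omega(n^2U^2\log\frac1\delta)$.

Now let $\alpha\le\frac1{4n}$. By the first claim, it suffices to prove the bound $\Omega(n^2U^2\log m)$ for
all $m$ above an absolute constant. Take $\beta=\frac1{2n}$, so that $p>\frac12$, and take
$\bm q=\bm e_n/p$. Put
\[
 \sigma=\frac\beta{4\sqrt{\log m}},\qquad s=\frac{\kappa\sigma\sqrt{m+1}}p,\qquad
 \bm\mu_l=\frac{H\bm u_l}{\sigma\sqrt{m+1}},\qquad\nu=\frac{512\log m}m,\qquad
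 T=\Big\lfloor\frac m{1024s^2}\Big\rfloor .
\]
By \eqref{eq:H}, the $\bm\mu_l$ are orthogonal to each other and to $\one$, and
$\|\bm\mu_l\|_\infty^2\le\nu$. For large $m$ we have $\nu\le1$. Since $\beta/p\le1/n$,
\[
 T\ge\Big\lfloor\frac{n^2\log m}{128\kappa^2}\Big\rfloor=\Omega(n^2U^2\log m).
\]
Suppose that an $(\alpha,\delta)$-PAC algorithm takes at most $T/4$ duels in expectation on every matrix of
$\mathcal M(n,U)$. We derive a contradiction.

\emph{Random instances.} Under hypothesis $l\in\{0,\dots,M\}$, draw $\bm\zeta\sim\mathcal N(\bm\mu_l,I)$ and
let $\bar\zeta=\one^\top\bm\zeta/m$. Run the algorithm on $Q(\bm u,\bm q)$, where
\[
 \bm u=\frac\sigma{\sqrt{m+1}}H(\bm\zeta-\bar\zeta\one).
\]
By \eqref{eq:H}, $\one^\top\bm u=0$, and $\bm u-\bm u_l$ is a centered normal vector whose coordinates have
variance at most $\sigma^2$. So $\|\bm u-\bm u_l\|_\infty\le\beta/2$ except with probability
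$2m\exp(-\beta^2/(8\sigma^2))=2/m$. On this event $\|\bm u\|_1\le4\beta+m\beta/2\le4p$ and
$|\beta-u_j|\ge\beta/2$, so Lemma~\ref{lem:Q} applies. For $l=0$, all entries of $\bpi-\bm v$ are at least
$\beta/2\ge\alpha$. For $l\ge1$, one of them is negative.

Let $\mathcal E$ be the event that the algorithm answers ``non-redundant'' within $T$ duels. Its probability
is at least $\frac34-\delta-\frac2m$ under hypothesis $0$, and at most $\delta+\frac2m$ under each other
hypothesis. The difference is at least $\frac12-\frac4m$.

\emph{Reduction to Lemma~\ref{lem:adaptive}.} Above the diagonal, $Q(\bm u,\bm q)$ differs from the known
matrix $Q$ only at the positions $(m+j,n)$, $j\in[m]$. The difference there is
$\kappa(H\bm u)_j/p=s(\zeta_j-\bar\zeta)$. Modify the experiment by using $s\zeta_j$ instead. Under every
hypothesis $\bar\zeta\sim\mathcal N(0,1/m)$. By the chain rule, the Kullback--Leibler divergence between the
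original and the modified laws of $\bm\zeta$ and the first $T$ duels is at most $Ts^2/(2m)\le1/2048$. By
Pinsker's inequality, the probability of $\mathcal E$ changes by at most $1/64$.

In the modified experiment, duels at the other positions do not depend on $\bm\zeta$, so the algorithm can
simulate them. After adding dummy queries if necessary, we are in the setting of
Lemma~\ref{lem:adaptive}, with $\exp(Ts^2\nu)\le\sqrt m$. Therefore
\[
 \frac12-\frac4m-\frac2{64}\le\frac12\left(4m^{3/2}\nu\Big(\frac1M+\nu\Big)\right)^{1/2}
 =\Order\big(m^{-1/4}\log m\big).
\]
This is false for all $m$ above an absolute constant, which completes the proof.
\end{proof}

\end{document}
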